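# Sharp bounds on weighted welfare from stationary short panels, without the Markov assumption

Claude

*Autonomous unpublished manuscript*

## 1 Set-Up

### 1.1 Motivating examples

The target of this paper is the weighted discounted payoff

$$\theta=\mathbb E\Big[w(x_0)\sum_{k\geqslant0}\beta^kU(z_k)\Big],\qquad z_t=(x_t,a_t,x_{t+1}).\tag{1}$$

Here $x_t\in\mathcal X$ is the observed state, of any dimension, and $a_t\in\mathcal A$ records the action and any other outcome of period $t$. The weight $w$, the payoff $U$ and the discount factor $\beta\in(0,1)$ are known.

In a Markov model of dynamic discrete choice, let $U$ be structural utility plus the expected shock of the chosen action. Then (1) is the weighted average welfare $\mathbb Ew(x)V(x)$ of Chernozhukov, Newey and Semenova (2019), henceforth CNS. As a second example, let $U$ be the derivative of per-period utility with respect to a permanent subsidy, and let $w$ select a group, such as the currently unemployed. By the envelope argument, (1) is the marginal welfare gain of that group, even if agents act on states that the researcher does not see. Third, let $U=U(x)$ be earnings and $w=U-\mathbb EU$. The variance of discounted lifetime earnings is then $(2\theta-\operatorname{Var}U)/(1-\beta^2)$.

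**ASSUMPTION 1** (Stationarity). *The spaces $\mathcal X,\mathcal A$ are Polish, the process $(x_t,a_t)_{t\in\mathbb Z}$ is strictly stationary, and $w(x_0)$, $U(z_0)$ are square-integrable.*

The data are $N$ independent draws of $z=(x,a,x')$. We write $Q$ for the law of $z$, $\pi$ for the common law of $x$ and $x'$, and $\|\cdot\|$ for the $L_2$ norm. A panel $(o_0,\dots,o_{T-1})$ of length $T\geqslant2$ fits this format with $x_t=(o_t,\dots,o_{t+T-2})$.

CNS pass from one transition to an infinite horizon by assuming that $x$ is Markov and that the transition density and a dual function are estimated accurately enough. Their Remark 1 observes that the transition density may be misspecified when $w=1$. This raises a general question: for an arbitrary weight, what can be learned if nothing beyond stationarity is assumed about the dynamics?

Let $\mathcal P(Q)$ be the set of laws of stationary processes with $z_t\sim Q$. It contains the Markov law $P_Q$, under which $z_t$ is drawn from $Q(\cdot|x_t)$ whatever the past. It also allows arbitrary permanent heterogeneity and serially correlated omitted states. The identified set is

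$$\Theta(Q)=\{\theta(P):P\in\mathcal P(Q)\}.$$

We obtain the following results under Assumption 1.

1. $\Theta(Q)$ is a compact interval, and one scalar omitted state generates all of it. For bounded $w,U$, each endpoint is the mean of a moment function that involves only a one-dimensional optimization (Theorem 1).
2. Two least-squares regressions give a closed-form interval that contains $\Theta(Q)$, and we bound its slack from both sides (Theorem 2). The interval is exact for Gaussian data with affine $w,U$. Its relative slack is $O(1/d)$ for additive $w,U$ over $d$ i.i.d. components whose residuals have finite fourth moments (Corollary 3).
3. For bounded $w,U$ and ergodic $P_Q$, $\theta$ is point identified if and only if one of the two regressions fits perfectly (Theorem 4).
4. For bounded $w,U$, there is a finite-sample confidence interval that converges to $\Theta(Q)$ for every $Q$ (Theorem 5). If the state is nonatomic and has a transition density, no valid interval has a smaller limit. This holds *even if the observed state is known to be Markov*, as long as its density is unrestricted (Theorem 6).
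5. Under moment conditions and first-stage rates $o(N^{-1/4})$, the closed-form endpoints have asymptotically linear estimators. So do the sharp endpoints, if $w,U$ are bounded and the payoff has a bounded conditional density (Theorem 7).

Debiased estimators of discounted values rely on the Markov property and on first-stage rates (CNS; Kallus and Uehara, 2022; van der Laan et al., 2025). The intervals of Jiang and Huang (2020) and Feng et al. (2021) need the Markov property and a correctly specified function class. Kallus and Zhou (2020) allow memoryless confounders. Kasahara and Shimotsu (2009) and Hu and Shum (2012) identify latent states under rank conditions. The bounds below use none of these restrictions.

The closest mathematical precedent is the Weyl disc of the trigonometric moment problem. It bounds a discounted sum of autocovariances given the first few of them (Geronimus, 1961; Karlsson and Georgiou, 2013), and it has an operator version (Chumakin, 1967). Theorem 2(a) is a disc inequality of this kind. Our problem fixes the entire law $Q$, so the main issue is which values are attained by actual processes with that law.

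### 1.2 The identified set

Define the discounted stock of past weights, $\Lambda_t=\sum_{k\geqslant0}\beta^kw(x_{t-k})$. Stationarity gives

$$\theta(P)=\mathbb E_P[\Lambda_0U(z_0)],\qquad\Lambda_{t+1}=w(x_{t+1})+\beta\Lambda_t.$$

The dual function of CNS is $\lambda(x)=\mathbb E_{P_Q}[\Lambda_0|x_0=x]$, and their equation (16) imposes this recursion on conditional means. We impose it on distributions.

Let $\Lambda$ be any square-integrable variable defined jointly with $z\sim Q$, and put $\Lambda'=w(x')+\beta\Lambda$. Call $\Lambda$ *balanced* if

$$(x,\Lambda)\overset d=(x',\Lambda').\tag{2}$$

Some results need bounded primitives.

**ASSUMPTION 2** (Boundedness). *$|w|\leqslant\bar w$ and $|U|\leqslant\bar U$ for known positive constants.*

Under Assumption 2, let $I=[-\bar w/(1-\beta),\bar w/(1-\beta)]$ and $K=\bar U/(1-\beta)$. Let $\Phi$ be the set of measurable $\phi:\mathcal X\times I\to\mathbb R$ that vanish at $\ell=0$ and are $K$-Lipschitz in $\ell$. Define

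$$\Psi(z,\ell;\phi)=\ell\,U(z)+\phi\big(x',w(x')+\beta\ell\big)-\phi(x,\ell),$$

$$M_+(z;\phi)=\max_{\ell\in I}\Psi(z,\ell;\phi),\qquad M_-(z;\phi)=\min_{\ell\in I}\Psi(z,\ell;\phi).\tag{3}$$

To grade departures from the Markov property, take $\kappa\in[0,1]$. Let $\mathcal P_\kappa(Q)$ consist of the $P\in\mathcal P(Q)$ such that $P(z_t\in\cdot\,|z_s,s<t)\geqslant(1-\kappa)Q(\cdot|x_t)$ a.s. Thus $\mathcal P_0(Q)=\{P_Q\}$ and $\mathcal P_1(Q)=\mathcal P(Q)$.

**Theorem 1** (Sharp bounds). *Let Assumption 1 hold.*

*(a) $\Theta(Q)=\{\mathbb E[\Lambda U(z)]:\Lambda\text{ is balanced}\}$, and this set is a compact interval $[\theta_-,\theta_+]$. Each of its points is attained by a process for which $(x_t,\Lambda_t)$ is a Markov chain.*

*(b) If Assumption 2 also holds, then*

$$\theta_+=\min_{\phi\in\Phi}\mathbb EM_+(z;\phi),\qquad\theta_-=\max_{\phi\in\Phi}\mathbb EM_-(z;\phi).\tag{4}$$

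*(c) More generally, under Assumption 2, for every $\kappa\in[0,1]$,*

$$\sup_{P\in\mathcal P_\kappa(Q)}\theta(P)=\min_{\phi\in\Phi}\mathbb E\max_{\ell\in I}\Big\{\kappa\Psi(z,\ell;\phi)+(1-\kappa)\mathbb E[\Psi(z,\ell;\phi)|x]\Big\}.\tag{5}$$

*The infimum is obtained by exchanging $\min$ and $\max$.*

For $\phi(x,\ell)=V(x)\ell$ we have $\Psi=w(x')V(x')+\ell\,[U+\beta V(x')-V(x)]$. At $\ell=\lambda(x)$ this is the doubly robust moment of CNS, with its first term evaluated at $x'$. The sharp bounds replace $\lambda(x)$ by the least favorable value of the stock and allow $\phi$ to be nonlinear in it.

Carrying a discounted sum as a state variable is familiar from Marcet and Marimon (2019). Duality for optimization over stationary laws is familiar from ergodic optimization (Jenkinson, 2019).

**Remark 1** (Optimizing agents). The set $\mathcal P(Q)$ does not tie choices to $U$. With finite $\mathcal A$ and otherwise unrestricted preferences, nothing is lost. Any $P$ is the behavior of a logit agent whose state $s$ is the observed history and whose utility is $\log P(a|s)$, where actions of probability zero are unavailable. If $U$ is known to be the agent's entire utility, optimality adds restrictions. The bounds then remain valid, but our sharpness claims, including Theorem 6, do not cover that smaller model.

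### 1.3 Bounds from two regressions

For $g,h\in L_2(\pi)$, define the forward and backward residuals

$$\xi_g=U(z)+\beta g(x')-g(x),\qquad\eta_h=w(x')+\beta h(x)-h(x').$$

Since $x$ and $x'$ have the same law,

$$(1-\beta)\|f\|\leqslant\|f(x)-\beta f(x')\|=\|f(x')-\beta f(x)\|\leqslant(1+\beta)\|f\|.\tag{6}$$

Hence $\|\xi_g\|$ and $\|\eta_h\|$ have unique minimizers $g_*,h_*$. Their residuals $\xi_*,\eta_*$ are characterized by the normal equations

$$\mathbb E\,\xi_*[f(x)-\beta f(x')]=0,\qquad\mathbb E\,\eta_*[f(x')-\beta f(x)]=0\qquad\forall f\in L_2(\pi).\tag{7}$$

In general $g_*\neq V$, even for a Markov chain. This is the double-sampling problem of Baird (1995). For bounds, however, $g_*$ and $h_*$ are the appropriate first stage. Define

$$m(z;g,h)=w(x)g(x)+h(x)\xi_g+\frac{\beta\,\xi_g\eta_h}{1-\beta^2},$$

$$\theta_c=\mathbb Em(z;g_*,h_*),\qquad r=\frac{\|\xi_*\|\,\|\eta_*\|}{1-\beta^2}.\tag{8}$$

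When $r>0$, let $\xi^\circ=\xi_*/\|\xi_*\|$ and $\eta^\circ=\eta_*/\|\eta_*\|$. With $\mathcal W_p$ denoting the Wasserstein distance, put

$$\omega_\pm^2=\int\mathcal W_2^2\Big(\operatorname{law}(\beta\eta^\circ\pm\xi^\circ\,|\,x=y),\ \operatorname{law}(\eta^\circ\pm\beta\xi^\circ\,|\,x'=y)\Big)\pi(dy).$$

**Theorem 2** (Closed-form bounds). *Let Assumption 1 hold.*

*(a) For all $P\in\mathcal P(Q)$ and all $g,h\in L_2(\pi)$,*

$$|\theta(P)-\mathbb Em(z;g,h)|\leqslant\frac{\|\xi_g\|\,\|\eta_h\|}{1-\beta^2}.\tag{9}$$

*In particular, $\Theta(Q)\subseteq[\theta_c-r,\theta_c+r]$.*

*(b) If $r>0$, then for each sign*

$$\frac{\omega_\pm^2}{2(1+\beta)^2}\leqslant\frac{|\theta_c\pm r-\theta_\pm|}{r}\leqslant\frac{\omega_\pm^2}{2(1-\beta)^2}.\tag{10}$$

*A closed-form endpoint is therefore sharp if and only if the corresponding $\omega_\pm$ is zero.*

The two conditional laws in $\omega_\pm$ always have equal means and equal average variances. They are close whenever both are nearly normal and nearly homoskedastic. A state with many components can produce exactly this.

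**Corollary 3** (Gaussian and high-dimensional states). *Let Assumption 1 hold.*

*(a) If $z$ is a Gaussian vector and $w,U$ are affine, then $\Theta(Q)=[\theta_c-r,\theta_c+r]$.*

*(b) Suppose that $z$ consists of $d$ independent triples $z^j=(x^j,a^j,x'^j)$, that $w=\sum_jw_j(x^j)$ and $U=\sum_jU_j(z^j)$, and that $r>0$. Let $\xi_j,\eta_j$ be the least-squares residuals of component $j$, and let*

$$L_4=\sum_{j=1}^d\Big(\frac{\mathbb E\xi_j^4}{\|\xi_*\|^4}+\frac{\mathbb E\eta_j^4}{\|\eta_*\|^4}\Big).$$

*Then $|\theta_c\pm r-\theta_\pm|/r\leqslant C\sqrt{L_4}/(1-\beta)^2$ for an absolute constant $C$. If the components are copies of one fixed component whose residuals have finite fourth moments, this ratio is $O(1/d)$.*

Gaussianity and independence are imposed only on the observed law $Q$. The processes in $\mathcal P(Q)$ remain unrestricted.

For instance, let $x,x'$ be jointly standard normal with correlation $\rho$, and let $w=U=x$. Then

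$$\Theta(Q)=\Big[\frac{1-\beta\rho}{1-2\beta\rho+\beta^2},\ \frac{1+\beta\rho}{1-\beta^2}\Big],\qquad\theta(P_Q)=\frac1{1-\beta\rho}.$$

At $\beta=0.9$ and $\rho=0.5$, the Markov value is $1.82$ and the identified set is $[0.60,7.63]$. With two periods, the Markov assumption can supply most of the apparent precision.

**Remark 2** (Panel length). Consider $T$ periods, with $w=w(o_t)$ and $U=U(o_t)$. Taking $g=\sum_{j=0}^{T-2}\beta^jU(o_j)$ and $h=w(o_0)$, each plus a suitable constant, shows that

$$r\leqslant\beta^T\operatorname{sd}(w)\operatorname{sd}(U)/(1-\beta^2).$$

### 1.4 When the Markov assumption is not needed

**Theorem 4** (Point identification). *Let Assumptions 1 and 2 hold, and let $P_Q$ be ergodic. Then $\Theta(Q)$ is a single point if and only if*

$$U(z)=g(x)-\beta g(x')\ \text{ a.s.}\qquad\text{or}\qquad w(x')=h(x')-\beta h(x)\ \text{ a.s.}$$

*for some $g$ or $h$ in $L_2(\pi)$. Otherwise $\theta_-<\theta(P_Q)<\theta_+$.*

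The second condition holds for $w=1$ with $h=1/(1-\beta)$. If $(x,x')$ has a positive density with respect to $\pi\otimes\pi$, it forces $h$, and hence $w$, to be constant. For such states, the case in Remark 1 of CNS is the only identified one, unless the discounted payoffs telescope.

## 2 Asymptotic Theory

Write $\mathbb E_N$ for the sample average. Under Assumption 2, $|M_\pm|\leqslant\bar M:=3\bar w\bar U/(1-\beta)^2$.

**Theorem 5** (Inference without first-stage conditions). *Let Assumptions 1 and 2 hold, let $\alpha\in(0,1)$, and put $c_N=\bar M\sqrt{2\log(2N/\alpha)/N}$. There is a sequence $\phi_1,\phi_2,\dots\in\Phi$, not depending on $Q$, such that*

$$\Big[\max_{j\leqslant N}\mathbb E_NM_-(z;\phi_j)-c_N,\ \ \min_{j\leqslant N}\mathbb E_NM_+(z;\phi_j)+c_N\Big]\tag{11}$$

*contains $\Theta(Q)$ with probability at least $1-\alpha$, for every $N$ and $Q$. For every fixed $Q$, its endpoints converge a.s. to $\theta_-$ and $\theta_+$.*

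A researcher who believes the Markov assumption might hope to do better than (11), since $\theta(P_Q)$ is identified. The next theorem rules this out.

**Theorem 6** (The Markov assumption alone does not help). *Let Assumptions 1 and 2 hold. Suppose that $\pi$ has no atoms and that $Q$ has a density with respect to $\tau=\pi\otimes\nu\otimes\pi$, where $\nu$ is the law of $a$. Let $\mathcal Q$ be the set of laws of $z$ that have a bounded $\tau$-density and both state marginals equal to $\pi$. Let $CI$ be a closed interval computed from $N$ observations, such that*

$$Q'^N\big(\theta(P_{Q'})\in CI\big)\geqslant1-\alpha\qquad\forall Q'\in\mathcal Q.$$

*Then $Q^N(t\in CI)\geqslant1-\alpha$ for every $t\in\Theta(Q)$. In particular, the expected length of $CI$ under $Q$ is at least $(1-\alpha)(\theta_+-\theta_-)$.*

The conditions on $Q$ hold when actions are finite and $x'$ has a Lebesgue transition density, as in CNS. In that setting, any precision beyond $\Theta(Q)$ must come from further restrictions on the law of motion, such as smoothness or sparsity.

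We next estimate the endpoints at the root-$N$ rate. For $\gamma=(g,h,c)$ with $c>0$, define

$$m_\pm(z;\gamma)=m(z;g,h)\pm\frac{c\,\xi_g^2+\eta_h^2/c}{2(1-\beta^2)}.$$

Let $\gamma_*=(g_*,h_*,c_*)$ with $c_*=\|\eta_*\|/\|\xi_*\|$, so that $\mathbb Em_\pm(z;\gamma_*)=\theta_c\pm r$. Let $\phi_\pm$ be solutions of (4). Write $\|\phi\|_{\rm Lip}$ for the $L_2(\pi)$ norm of the Lipschitz constant of $\phi(x,\cdot)$.

Below, the first stage is fitted on an independent sample. The state space, $Q$, $w$ and $U$ may change with $N$, while $\beta$ and all stated constants stay fixed.

**ASSUMPTION 3** (Accuracy of the first stage).

*A. The $L_4$ norms of $w,U,g_*,h_*$ are bounded, and $\|\xi_*\|,\|\eta_*\|$ are bounded away from zero. The estimates $\widehat g,\widehat h$ are consistent in $L_4$, and $\|\widehat g-g_*\|+\|\widehat h-h_*\|+|\widehat c-c_*|=o_P(N^{-1/4})$.*

*B. Given $(x,x')$, the payoff $U(z)$ has a Lebesgue density bounded by $\bar f$. The estimates $\widehat\phi_\pm\in\Phi$ satisfy $\|\widehat\phi_\pm-\phi_\pm\|_{\rm Lip}=o_P(N^{-1/4})$.*

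**Theorem 7** (Asymptotic linearity of the endpoints).

*(a) Under Assumptions 1 and 3A,*
$$\mathbb E_Nm_\pm(z;\widehat\gamma)=\mathbb E_Nm_\pm(z;\gamma_*)+o_P(N^{-1/2}).$$

*(b) Under Assumptions 1, 2 and 3B,*
$$\mathbb E_NM_\pm(z;\widehat\phi_\pm)=\mathbb E_NM_\pm(z;\phi_\pm)+o_P(N^{-1/2}).$$

Assumption 3 governs tightness only. By (4) and (9), the population moments bracket $\Theta(Q)$ at every value of $\gamma$ and $\phi$. A poor first stage therefore moves the conditional mean of each endpoint outward. This use of weak duality follows Ji, Lei and Spector (2023), who treat static potential-outcome bounds.

**Remark 3** (The first stage). With a dictionary $b(x)$, one obtains $\widehat g$ by regressing $U(z)$ on $b(x)-\beta b(x')$, and $\widehat h$ by regressing $w(x')$ on $b(x')-\beta b(x)$. By (6), both Gram matrices lie between $(1-\beta)^2$ and $(1+\beta)^2$ times that of $b(x)$. Ordinary Lasso can thus be used when the dimension exceeds $N$, and no transition density is estimated. The problems in (4) are convex, but we do not derive the rate in Assumption 3B from primitive conditions.

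**Remark 4** (Estimated choice probabilities). In the Markov logit model of CNS with known $u$, the payoff is $u(x,a)-\log p(a|x)$ up to a constant. Replacing $p$ by an estimate $\widehat p$ changes $\theta(P_Q)$ by at most $\bar w\,\mathbb E\,\mathrm{KL}\big(p(\cdot|x),\widehat p(\cdot|x)\big)/(1-\beta)$. This is $o_P(N^{-1/2})$ if $\widehat p$ is bounded away from zero and converges at the rate $o_P(N^{-1/4})$. The bounds then apply to their parameter for every bounded weight, with no condition on the transition density.

## 3 Appendix

For $p\in\{1,2\}$, measure the failure of (2) by

$$\Delta_p(\Lambda)^p=\int\mathcal W_p^p\big(\operatorname{law}(\Lambda|x=y),\operatorname{law}(\Lambda'|x'=y)\big)\pi(dy).$$

The main construction turns an approximately balanced variable into an exactly stationary process, without changing $Q$.

**Lemma 8** (Construction of a stationary process). *For each square-integrable $\Lambda$ there is a stationary process $(x_t,a_t,L_t)$ such that $(z_t,L_t)\overset d=(z,\Lambda)$ and*

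$$\|L_0-\Lambda_0\|_p\leqslant\Delta_p(\Lambda)/(1-\beta),\qquad p=1,2.$$

*The pair $(x_t,L_t)$ is a Markov chain. Given the past and $(x_t,L_t)$, the law of $z_t$ is the conditional law of $z$ given $(x,\Lambda)=(x_t,L_t)$.*

*Proof.* Let $F_y$ be the distribution function of $\Lambda$ given $x=y$, and $F'_y$ that of $\Lambda'$ given $x'=y$. Draw $y\sim\pi$ and an independent uniform variable $\upsilon$. Put $A=F_y^{-1}(\upsilon)$ and $A'=(F'_y)^{-1}(\upsilon)$. Then $(y,A)\overset d=(x,\Lambda)$ and $(y,A')\overset d=(x',\Lambda')$. Quantile couplings are optimal on the line, so $\|A-A'\|_p=\Delta_p(\Lambda)$.

Define a transition from $(x_t,L_t)$ in two stages.

1. Draw $(a_t,x_{t+1})$ from the law of $(a,x')$ given $(x,\Lambda)=(x_t,L_t)$.
2. Draw $L_{t+1}$ from the law of $A$ given $(y,A')=(x_{t+1},\,w(x_{t+1})+\beta L_t)$.

Suppose $(x_t,L_t)\overset d=(x,\Lambda)$. The conditioning pair in stage 2 then has the law of $(x',\Lambda')$, which is that of $(y,A')$. Hence $(x_{t+1},L_{t+1})\overset d=(x,\Lambda)$, and the chain has a two-sided stationary version.

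In that version, $e_t=L_t-w(x_t)-\beta L_{t-1}$ has the law of $A-A'$, and

$$L_0-\Lambda_0=e_0+\beta(L_{-1}-\Lambda_{-1}).$$

Taking norms and using stationarity gives the bound. ■

**Lemma 9** (Remainder of the doubly robust moment). *Let $\Lambda$ be balanced, let $g,h\in L_2(\pi)$, and put $D=\Lambda-h(x)$. Then*

$$\mathbb E[\Lambda U]=\mathbb E[w(x)g(x)+h(x)\xi_g]+\mathbb E[D\xi_g].\tag{12}$$

*Moreover, $R=(1-\beta^2)D-\beta\eta_h$ satisfies $\|R\|=\|\eta_h\|$.*

*Proof.* By (2), $\mathbb E[\Lambda g(x)]=\mathbb E[\Lambda'g(x')]$. Therefore

$$\mathbb E[\Lambda U]=\mathbb E[\Lambda\xi_g]+\mathbb E[(\Lambda'-\beta\Lambda)g(x')]=\mathbb E[\Lambda\xi_g]+\mathbb E[wg],$$

which is (12).

Next, $\Lambda'-h(x')=\beta D+\eta_h$, so (2) gives $\|D\|=\|\beta D+\eta_h\|$. Equivalently, $(1-\beta^2)\|D\|^2-2\beta\mathbb E[D\eta_h]=\|\eta_h\|^2$. It follows that

$$\|R\|^2=(1-\beta^2)\big\{(1-\beta^2)\|D\|^2-2\beta\mathbb E[D\eta_h]\big\}+\beta^2\|\eta_h\|^2=\|\eta_h\|^2.\qquad■$$

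*Proof of Theorem 1.*

Step 1. Part (a). Under any $P\in\mathcal P(Q)$, the variable $\Lambda_0$ is balanced and $\theta(P)=\mathbb E[\Lambda_0U(z_0)]$. Conversely, a balanced $\Lambda$ has $\Delta_2(\Lambda)=0$. Lemma 8 then gives a process with $L_t=\Lambda_t$, so that $\theta=\mathbb E[\Lambda U]$ and $(x_t,\Lambda_t)$ is Markov.

The set $\mathcal P(Q)$ is convex and weakly closed. It is tight because each coordinate has a fixed law, so it is compact. Replacing $w,U$ by bounded continuous $\tilde w,\tilde U$ makes $\theta$ weakly continuous. The replacement changes $\theta$ by at most

$$\big(\|w-\tilde w\|\|U\|+\|\tilde w\|\|U-\tilde U\|\big)/(1-\beta),$$

uniformly over $\mathcal P(Q)$, and this can be made arbitrarily small. Thus $\theta$ is continuous and affine, and its range is a compact interval.

Step 2. The feasible laws in (c). Let $\mathcal M$ be the set of laws of $(z,\Lambda)$ with $z\sim Q$ and $\Lambda\in I$. Note that $\Lambda\in I$ implies $\Lambda'\in I$. Let $\mathcal M_\kappa\subseteq\mathcal M$ contain the laws under which $\operatorname{law}(z|x,\Lambda)\geqslant(1-\kappa)Q(\cdot|x)$.

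For $\mu\in\mathcal M$, let $\mu^0$ be the law obtained by keeping $(x,\Lambda)$ and redrawing $(a,x')$ from $Q(\cdot|x)$. Then

$$\mathcal M_\kappa=\{\kappa\mu+(1-\kappa)\mu^0:\mu\in\mathcal M\}.\tag{13}$$

Indeed, $\tilde\mu\in\mathcal M_\kappa$ arises from $\mu=(\tilde\mu-(1-\kappa)\tilde\mu^0)/\kappa$ if $\kappa>0$, and from $\mu=\tilde\mu$ if $\kappa=0$. In particular, $\mathcal M_\kappa$ is convex.

If $P\in\mathcal P_\kappa(Q)$, the law of $(z_0,\Lambda_0)$ lies in $\mathcal M_\kappa$, because $(x_0,\Lambda_0)$ is a function of $(z_s)_{s<0}$. Conversely, Lemma 8 maps each law in $\mathcal M_\kappa$ to a process in $\mathcal P_\kappa(Q)$.

Step 3. An exact penalty. Write $\phi(x,\ell)=\int_0^\ell\psi(x,s)\,ds$. Here $\psi$ ranges over the ball of radius $K$ in $L_\infty(\pi\otimes\mathrm{Leb})$, which is convex and weak\* compact. With $F_y,F_y'$ as in Lemma 8,

$$J(\psi,\mu):=\mathbb E_\mu\Psi(z,\Lambda;\phi)=\mathbb E_\mu[\Lambda U]+\iint\psi(y,s)\big(F_y(s)-F'_y(s)\big)\,ds\,\pi(dy).$$

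The function $J$ is affine in each argument and weak\* continuous in $\psi$. Since $\mathcal W_1$ is the $L_1$ distance between distribution functions,

$$\min_\psi J(\psi,\mu)=\mathbb E_\mu[\Lambda U]-K\Delta_1(\Lambda).$$

The process that Lemma 8 builds from $\mu$ has $\theta\geqslant\mathbb E_\mu[\Lambda U]-\bar U\Delta_1(\Lambda)/(1-\beta)$, and the right side equals this minimum. If $\mu$ is the law of $(z_0,\Lambda_0)$ under $P$, the minimum equals $\theta(P)$. By Step 2,

$$\sup_{\mu\in\mathcal M_\kappa}\min_\psi J(\psi,\mu)=\sup_{P\in\mathcal P_\kappa(Q)}\theta(P).$$

Step 4. Duality. Theorem 10 allows us to exchange the supremum and the minimum. By (13), $\sup_{\mathcal M_\kappa}J(\psi,\cdot)$ is the supremum over $\mathcal M$ of the mean of the braces in (5), evaluated at $\ell=\Lambda$. The braces are continuous in $\ell$, so their smallest maximizer is a measurable function of $z$. Choosing it as $\Lambda$ gives (5).

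The case $\kappa=1$ is the first equality in (4). Replacing $(U,\phi)$ by $(-U,-\phi)$ gives the lower bounds. ■

*Proof of Theorem 2.*

Step 1. Substitute $D=(R+\beta\eta_h)/(1-\beta^2)$ into (12) to get

$$\mathbb E[\Lambda U]=\mathbb Em(z;g,h)+\frac{\mathbb E[R\xi_g]}{1-\beta^2}.$$

Since $\|R\|=\|\eta_h\|$, the Cauchy–Schwarz inequality gives (a).

Step 2. Take $(g,h)=(g_*,h_*)$. Put $s=\|\eta_*\|/(1-\beta^2)$ and $R^\circ=R/\|\eta_*\|$. Each balanced $\Lambda$ satisfies

$$\Lambda=h_*(x)+s(\beta\eta^\circ+R^\circ),\qquad\|R^\circ\|=1,\qquad\mathbb E[\Lambda U]=\theta_c+r\,\mathbb E[R^\circ\xi^\circ].$$

Define the functions of $z$

$$\Lambda^\pm=h_*(x)+s(\beta\eta^\circ\pm\xi^\circ).$$

Because $R^\circ$ and $\xi^\circ$ have unit norm,

$$\big|\theta_c\pm r-\mathbb E[\Lambda U]\big|=\frac r2\|R^\circ\mp\xi^\circ\|^2=\frac r{2s^2}\|\Lambda-\Lambda^\pm\|^2.\tag{14}$$

By Theorem 1(a) and Step 1, $|\theta_c\pm r-\theta_\pm|$ is the minimum of (14) over balanced $\Lambda$.

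Step 3. We have $w(x')+\beta h_*(x)=h_*(x')+s(1-\beta^2)\eta^\circ$. Hence

$$w(x')+\beta\Lambda^\pm=h_*(x')+s(\eta^\circ\pm\beta\xi^\circ),$$

and so $\Delta_2(\Lambda^\pm)=s\omega_\pm$.

Lemma 8, applied to $\Lambda^\pm$, gives a balanced $\Lambda$ with $\|\Lambda-\Lambda^\pm\|\leqslant s\omega_\pm/(1-\beta)$. In the other direction, for any balanced $\Lambda$ the triangle inequality gives

$$s\omega_\pm\leqslant\|\Lambda^\pm-\Lambda\|+\Delta_2(\Lambda)+\beta\|\Lambda-\Lambda^\pm\|=(1+\beta)\|\Lambda-\Lambda^\pm\|.$$

Inserting the two inequalities into (14) proves (10). ■

*Proof of Corollary 3.* Part (a) is immediate if $r=0$, so let $r>0$. Fix a sign, and put $S=\beta\eta^\circ\pm\xi^\circ$ and $S'=\eta^\circ\pm\beta\xi^\circ$.

Step 1. Matching moments. By (7), $\mathbb E[Sf(x)]=\mathbb E[S'f(x')]$ for all $f\in L_2(\pi)$. Thus $\mathbb E[S|x=y]=\mathbb E[S'|x'=y]=:\mu(y)$. Also,

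$$\mathbb ES^2=1+\beta^2\pm2\beta\,\mathbb E[\xi^\circ\eta^\circ]=\mathbb ES'^2.$$

Consequently $\mathbb E\operatorname{Var}(S|x)=\mathbb E\operatorname{Var}(S'|x')=:\bar v$. Coupling the two conditional laws independently gives $\omega_\pm^2\leqslant2\bar v$.

Step 2. Part (a). Minimize $\|\xi_g\|$ over affine $g$. At the minimizer, the function $y\mapsto\mathbb E[\xi_g|x=y]-\beta\mathbb E[\xi_g|x'=y]$ is affine and orthogonal to all affine functions, so it vanishes. By (7), $g_*$ is affine. The same argument applies to $h_*$. Both conditional laws are then $N(\mu(y),\bar v)$, and $\omega_\pm=0$.

Step 3. Part (b). By independence, $\sum_j\xi_j$ and $\sum_j\eta_j$ satisfy (7), so they equal $\xi_*$ and $\eta_*$. Given $x=y$, the variable $S-\mu(y)$ is therefore a sum of $d$ independent centered terms. Let $v(y)$ be the sum of their variances and $n(y)$ the sum of their fourth moments. We have $\mathbb Ev(x)=\bar v$ and $\mathbb En(x)\leqslant128L_4$. Since $v(x)$ is itself a sum of independent terms, Jensen's inequality gives $\operatorname{Var}v(x)\leqslant\mathbb En(x)$.

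Suppose $\bar v>0$, and consider the squared $\mathcal W_2$ distance from $\operatorname{law}(S|x=y)$ to $N(\mu(y),v(y))$.

- Where $v(y)\geqslant\bar v/2$, it is at most $2C_0n(y)/\bar v$ by Theorem 11.
- Elsewhere it is at most $2v(y)\leqslant\bar v$, and this set has probability at most $4\operatorname{Var}v(x)/\bar v^2$.

The squared distance from $N(\mu(y),v(y))$ to $N(\mu(y),\bar v)$ is $(\sqrt{v(y)}-\sqrt{\bar v})^2\leqslant(v(y)-\bar v)^2/\bar v$. The same bounds hold for $S'$ given $x'=y$.

Integrating over $y$ gives $\omega_\pm^2\leqslant C_1L_4/\bar v$ for an absolute constant $C_1$. Together with Step 1, this yields $\omega_\pm^2\leqslant\sqrt{2C_1L_4}$.

For identical components, $\bar v$ does not depend on $d$ and $L_4=O(1/d)$. So $\omega_\pm^2$ is either zero or $O(1/d)$. Both claims now follow from (10). ■

*Proof of Theorem 4.* The stated condition is $r=0$, which is sufficient by Theorem 2. Suppose $r>0$.

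Step 1. Let $V(x)=\sum_k\beta^k\mathbb E_{P_Q}[U(z_k)|x_0=x]$. Write $\xi_t=\xi_V(z_t)$ and $\eta_t=\eta_\lambda(z_t)$. These variables are bounded, and neither vanishes a.s. because $r>0$. Under $P_Q$, the Markov property gives

$$\mathbb E[\xi_t\,|\,z_s,s<t]=0,\qquad\mathbb E[\eta_t\,|\,z_s,s>t]=0.\tag{15}$$

Apply (12) with $(g,h)=(V,\lambda)$. Since $\Lambda_0-\lambda(x_0)=\sum_{j\geqslant1}\beta^{j-1}\eta_{-j}$, we obtain

$$\theta(P)-\theta(P_Q)=\sum_{j\geqslant1}\beta^{j-1}\mathbb E_P[\eta_0\xi_j]\qquad\forall P\in\mathcal P(Q).\tag{16}$$

By ergodicity, the Cesàro averages over $k$ of $\mathbb E_{P_Q}[\eta_0^2\xi_k^2]$ converge to $\mathbb E\eta_0^2\,\mathbb E\xi_0^2>0$. Fix $k\geqslant1$ with $\mathbb E_{P_Q}[\eta_0^2\xi_k^2]>0$.

Step 2. For small real $\epsilon$, give the block $(z_i,\dots,z_j)$ the positive density

$$\prod_{t=i}^{j-k}(1+\epsilon\,\eta_t\xi_{t+k})$$

with respect to $P_Q$. By (15), integrating out $z_j$ removes the last factor and integrating out $z_i$ removes the first. These laws are thus consistent and shift invariant. The product is empty when $i=j$, so they define some $P_\epsilon\in\mathcal P(Q)$.

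Step 3. For $P=P_\epsilon$, the $j$-th term of (16) is a polynomial in $\epsilon$, bounded by $C\beta^j(1+C|\epsilon|)^j$. The series converges uniformly on a complex neighborhood of zero and can be differentiated term by term. Its derivative at zero is

$$\sum_{j\geqslant k}\beta^{j-1}\sum_{t=0}^{j-k}\mathbb E_{P_Q}[\eta_0\xi_j\eta_t\xi_{t+k}].$$

By (15), a summand vanishes unless $t=0$ and $t+k=j$. The derivative is therefore $\beta^{k-1}\mathbb E_{P_Q}[\eta_0^2\xi_k^2]>0$. Hence $\theta(P_\epsilon)$ takes values on both sides of $\theta(P_Q)$. ■

*Proof of Theorem 5.* Fix a countable algebra that generates the Borel sets of $\mathcal X\times I$. Let $\psi_j$ enumerate the rational-valued simple functions on this algebra that are bounded by $K$. Put $\phi_j(x,\ell)=\int_0^\ell\psi_j(x,s)\,ds$.

For every $\pi$, the $\psi_j$ are $L_1(\pi\otimes\mathrm{Leb})$-dense among the functions bounded by $K$. If $\phi\in\Phi$ has derivative $\psi$, then

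$$\mathbb E|M_\pm(z;\phi)-M_\pm(z;\phi_j)|\leqslant2\|\psi-\psi_j\|_{L_1}.$$

By (4), $\inf_j\mathbb EM_+(z;\phi_j)=\theta_+$ and $\sup_j\mathbb EM_-(z;\phi_j)=\theta_-$.

By Hoeffding's inequality, each of the $2N$ averages in (11) deviates inward from its mean by more than $c_N$ with probability at most $\alpha/(2N)$. This proves coverage. The same inequality and the Borel–Cantelli lemma give $\max_{j\leqslant N}|(\mathbb E_N-\mathbb E)M_\pm(z;\phi_j)|\to0$ a.s. This proves convergence. ■

*Proof of Theorem 6.* We hide the history of a non-Markov process in fine details of the observed state. Random labeling arguments of this type are used for regression by Barber (2020). Here the labeling must also preserve stationarity.

Fix $P\in\mathcal P(Q)$ with $\theta(P)=t$, and fix $\epsilon\in(0,1)$. Constants $C$ depend only on $\bar w,\bar U,\beta$. Null cells are discarded throughout.

Step 1. Discretization. Partition $\mathcal X$ into finitely many cells $c$ and $\mathcal A$ into finitely many cells $b$. Let $q=dQ/d\tau$. Let $\tilde q,\tilde w,\tilde U$ be the cell averages of $q,w,U$ under $\tau,\pi,Q$ respectively. By martingale convergence, we can choose the partitions so that all three $L_1$ errors are at most $\epsilon$.

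Let $\tilde\theta$ denote (1) with $\tilde w,\tilde U$ in place of $w,U$. It depends only on the law of the labels $(c_i,b_i)_{i\in\mathbb Z}$, and $|\tilde\theta(P)-t|\leqslant C\epsilon$.

Step 2. A finite hidden chain. Choose $n$ with $\beta^n\leqslant\epsilon$. Put $s_i=(c_{i-n},b_{i-n},\dots,c_{i-1},b_{i-1},c_i)$. Let $p(s,b,s')$ be the law of $(s_0,b_0,s_1)$ under $P$. Both of its state marginals equal the law $p(s)$ of $s_0$.

Under the stationary Markov chain with one-step law $p$, any $n$ consecutive label triples have the same law as under $P$. Its value of $\tilde\theta$ is therefore within $C\epsilon$ of $t$.

Step 3. Embedding. Consider a measurable map $\sigma$ from $\mathcal X$ to the hidden states such that $\pi(\sigma=s)=p(s)$ and the last label of $\sigma(x)$ is the cell of $x$. Define $Q_\sigma$ by the $\tau$-density

$$q_\sigma(x,a,x')=\frac{p\big(\sigma(x),b(a),\sigma(x')\big)}{p(\sigma(x))\;\nu(b(a))\;p(\sigma(x'))}.$$

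This density is bounded and both state marginals are $\pi$, so $Q_\sigma\in\mathcal Q$. Under the Markov law $P_{Q_\sigma}$, the process $(\sigma(x_i),b(a_i))$ is the chain of Step 2. Therefore

$$|\theta(P_{Q_\sigma})-t|\leqslant C\big(\epsilon+\mathbb E_{Q_\sigma}|U-\tilde U|\big).\tag{17}$$

Step 4. Randomization. Since $\pi$ has no atoms, each cell $c$ can be split into finitely many pieces of mass at most $\zeta$. Each piece carries a function of $x$ that is uniform on $[0,1)$ under $\pi$ conditioned on that piece. Shift this function modulo one by a uniform random amount, independently across pieces. Then apply the quantile map of $p(\cdot|c)$.

This defines a random $\sigma$, every realization of which satisfies the conditions of Step 3. At points in distinct pieces, the values of $\sigma$ are independent with laws $p(\cdot|c)$. Hence, if the $2N$ sampled states lie in distinct pieces,

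$$\mathbb E_\sigma\prod_{i=1}^Nq_\sigma(z_i)=\prod_{i=1}^N\tilde q(z_i).$$

The remaining samples have $\tau^N$-measure at most $2N^2\zeta$, and $\tilde q$ is bounded. For small $\zeta$, the mixture $\mathbb E_\sigma Q_\sigma^N$ is thus within $\epsilon$ of $(\tilde q\tau)^N$ in total variation. It is then within $2N\epsilon$ of $Q^N$, and $\mathbb E_\sigma Q_\sigma$ is within $2\epsilon$ of $Q$.

Step 5. Conclusion. By Step 4, the mean over $\sigma$ of the right side of (17) is at most $C\epsilon$. By Markov's inequality, $|\theta(P_{Q_\sigma})-t|\leqslant\sqrt\epsilon$ except with probability $C\sqrt\epsilon$. Averaging the coverage condition over $\sigma$ gives

$$Q^N\big(\operatorname{dist}(t,CI)\leqslant\sqrt\epsilon\big)\geqslant1-\alpha-C\sqrt\epsilon-2N\epsilon.$$

Let $\epsilon\downarrow0$ and use that $CI$ is closed. Integrating over $t\in\Theta(Q)$ gives the bound on length. ■

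*Proof of Theorem 7.* We use the sample-splitting argument of Chernozhukov et al. (2018). Condition on the first-stage sample. By Chebyshev's inequality, it suffices to show that the estimated moment minus its target has $L_2$ norm $o_P(1)$ and mean $o_P(N^{-1/2})$.

Step 1. Part (a). The $L_2$ claim follows from Hölder's inequality and Assumption 3A. For the mean, put $\dot g=g-g_*$ and $\dot h=h-h_*$. Equality of the marginals and (7) give

$$\mathbb Em(z;g,h_*)-\theta_c=\frac{\mathbb E\,\eta_*[\dot g(x')-\beta\dot g(x)]}{1-\beta^2}=0,$$

$$\mathbb Em(z;g,h)-\mathbb Em(z;g,h_*)=\frac{\mathbb E\,\xi_g[\dot h(x)-\beta\dot h(x')]}{1-\beta^2}=-\frac{\mathbb E\big\{[\dot g(x)-\beta\dot g(x')][\dot h(x)-\beta\dot h(x')]\big\}}{1-\beta^2}.$$

By (6) and (7), $0\leqslant\|\xi_g\|^2-\|\xi_*\|^2\leqslant4\|\dot g\|^2$ and $0\leqslant\|\eta_h\|^2-\|\eta_*\|^2\leqslant4\|\dot h\|^2$. Finally,

$$c\|\xi_*\|^2+\|\eta_*\|^2/c-2\|\xi_*\|\|\eta_*\|=\|\xi_*\|^2(c-c_*)^2/c.$$

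Every error is quadratic in the first-stage errors, and hence is $o_P(N^{-1/2})$.

Step 2. Part (b), the $L_2$ claim. By symmetry it is enough to treat the upper bound. For $\phi\in\Phi$, let $e(x)$ be the Lipschitz constant of $(\phi-\phi_+)(x,\cdot)$. Then $|M_+(z;\phi)-M_+(z;\phi_+)|\leqslant|I|\,(e(x)+e(x'))$, which gives the claim.

Step 3. Part (b), the mean. Write

$$\Psi(z,\ell;\phi_+)=\ell U+H(\ell),\qquad\Psi(z,\ell;\phi)=\ell U+H(\ell)+G(\ell).$$

The functions $H$ and $G$ depend on $z$ only through $(x,x')$, and $G$ is Lipschitz with constant $\delta=e(x)+\beta e(x')$. Put $\Gamma(u)=\max_{\ell\in I}\{\ell u+H(\ell)\}$. This is a convex function with slopes in $I$.

Let $\Lambda\in I$ be a balanced variable that attains $\theta_+$. Balance gives $\mathbb EH(\Lambda)=\mathbb EG(\Lambda)=0$. Since $\mathbb E\Gamma(U)=\theta_+$, it follows that $\Lambda U+H(\Lambda)=\Gamma(U)$ a.s. Consequently both quantities $\Gamma(U\pm\delta)\mp\delta\Lambda-\Gamma(U)$ are nonnegative.

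Using $G(\ell)\leqslant G(\Lambda)+\delta|\ell-\Lambda|$, we get

$$\begin{aligned}M_+(z;\phi)&\leqslant G(\Lambda)+\max_\pm\{\Gamma(U\pm\delta)\mp\delta\Lambda\}\\&\leqslant G(\Lambda)+\Gamma(U)+\big[\Gamma(U+\delta)+\Gamma(U-\delta)-2\Gamma(U)\big].\end{aligned}$$

The second derivative $\Gamma''$ is a measure of mass at most $|I|$, and the bracket equals $\int(\delta-|U-u|)_+\,\Gamma''(du)$. Its mean given $(x,x')$ is therefore at most $\bar f\,|I|\,\delta^2$. Together with (4), this gives

$$0\leqslant\mathbb EM_+(z;\phi)-\theta_+\leqslant4\bar f\,|I|\,\|\phi-\phi_+\|_{\rm Lip}^2.$$

At $\phi=\widehat\phi_+$ the right side is $o_P(N^{-1/2})$. ■

## 4 Auxiliary statements

**Theorem 10** (Minimax). *Let $\mathcal B$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a nonempty convex set. Let $J:\mathcal B\times\mathcal M\to\mathbb R$ be convex and lower semicontinuous in its first argument and concave in its second. Then $\min_{\mathcal B}\sup_{\mathcal M}J=\sup_{\mathcal M}\min_{\mathcal B}J$.*

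*Proof.* This is a special case of Theorem 2 in Fan (1953). ■

**Theorem 11** (Normal approximation). *There is an absolute constant $C_0$ such that, for independent centered real variables $Y_1,\dots,Y_d$ with total variance $v>0$,*

$$\mathcal W_2^2\Big(\operatorname{law}\Big(\sum_jY_j\Big),N(0,v)\Big)\leqslant\frac{C_0}{v}\sum_j\mathbb EY_j^4.$$

*Proof.* The result is due to Rio (2009). See also Theorem 1.1 in Bobkov (2018). ■
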